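# Learning to Attack FLTrust without the Root Data: Tight Bounds for Gaussian Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

FLTrust scores model updates against the gradient of a small root dataset kept by the server. The reinforcement learning attack of Li, Sun and Zheng damages FLTrust when it is given the root data, but has limited effect when unbiased root data are hidden. We determine how far any such attack can go in noiseless Gaussian linear regression. We assume far fewer root samples than dimensions, a small step size, exact benign gradients, an exactly observed global model, and at most one third attackers. We prove a lower bound on the training progress that every attack must allow, and give an attack that learns the root gradient online and then stalls training forever. The two bounds on the logarithmic loss reduction match up to constants whenever that reduction exceeds an absolute constant. In a limit with a vanishing attacker fraction, we find the optimal loss curve exactly. In very high dimension, making all $M$ attackers send the same update then multiplies the logarithmic loss reduction by $\sqrt M$. A variant of the attack tolerates heterogeneous minibatch workers, given one feedback bit per attacker and epoch, sufficiently high dimension and sufficiently many distinct updates.

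## 1 Introduction

Li, Sun and Zheng [7] formulate model poisoning in federated learning (FL) as a Markov decision process. Their attackers estimate the data distribution, train a policy in a simulator, and all submit the same update in each epoch. For federated averaging, they bound the attack performance lost through an inaccurate distribution.

Their experiments on FLTrust [3] reveal a different obstacle. With access to the root data, the attack lowers EMNIST accuracy to about 50% by steering the model to overfit those data. Without access, it has limited effect when the root data are unbiased [7, Appendix E]. Better distribution learning cannot supply the missing information, because the secret is a particular sample. This leaves open whether the failure belongs to one method or to all attacks.

We answer this question for Gaussian linear regression with exact benign gradients. Each distinct attack update explores one new direction in parameter space, and no adaptive choice of directions reveals the root data faster. Training therefore proceeds for a while under every attack. Attackers who explore at the full rate can then stop it permanently. The outcome depends on the number of *distinct* updates per epoch, which [7] sets to one.

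## 2 Setting and Main Results

**Federated learning.** There are $K$ workers, of which $M\ge1$ are attackers, and all participate in every epoch. Let $\rho=M/(K-M)$. A sample has features $x\sim\mathcal N(0,I_d)$ and label $\langle x,\theta^*\rangle$, so the population squared loss is $F(\theta)=\frac12\|\theta-\theta^*\|^2$. We translate so that $\theta^*=0$ and fix an initial model $\theta_0\neq0$.

The server holds $m$ independent root samples, whose features are the rows of $X\in\mathbb R^{m\times d}$. The root gradient is $g_0=X^\top X\theta_t/m$. Write $\hat v=v/\|v\|$. Given updates $g_1,\dots,g_K$, FLTrust sets

$$
\theta_{t+1}=\theta_t-\eta\|g_0\|\,\frac{\sum_k\langle\hat g_k,\hat g_0\rangle_+\,\hat g_k}{\sum_k\langle\hat g_k,\hat g_0\rangle_+}.\tag{1}
$$

Zero updates are ignored. The model is unchanged if $g_0=0$ or the denominator vanishes.

**Assumption 1.** Every benign worker sends $\nabla F(\theta_t)=\theta_t$.

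**Assumption 2.** We have $\rho\le1/2$, $m\le c_0d$ and $\eta\le c_0m/d$, where $c_0$ is a sufficiently small absolute constant.

The root loss has curvature about $d/m$. Thus the step size condition is, up to a constant, the usual stability condition for gradient descent on the root data.

**Threat model.** A *$q$-policy*, where $1\le q\le M$, submits at most $q$ distinct vectors per epoch. It may be any measurable function of the past global models and private randomness. It knows all system parameters and the data distribution, including $\theta^*$, but not $X$. The attack of [7] without root data is a 1-policy. The attackers want a large final loss, since the rewards in [7] sum to $F(\theta_H)-F(\theta_0)$ over a horizon $H$.

**Results.** Define

$$
h=\eta\sqrt{\frac dm},\qquad A=\frac{hm}{\rho q},\qquad B=\frac m{\rho d},\qquad \Gamma=\max\Big\{\frac{hm}q,\ \sqrt A,\ B\Big\}.
$$

Without an attack, $\|\theta_t\|$ shrinks by a factor of about $1-h$ per epoch. Below, $c$ and $C$ denote positive absolute constants.

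**Theorem 1.** *Suppose Assumptions 1 and 2 hold.*

*(i) If $\Gamma\ge C$, then under every $q$-policy, with probability at least $1-Ce^{-cm}$,*
$$F(\theta_t)\le e^{-ht/5}F(\theta_0)\quad\text{for all }t\le\lceil c\Gamma/h\rceil.$$

*(ii) There is a $q$-policy under which, with probability at least $1-Ce^{-cm}$,*
$$F(\theta_t)\ge e^{-C(\Gamma+\sqrt\Gamma)}F(\theta_0)\quad\text{for all }t\ge0.$$

For $\Gamma\ge C$, the highest floor that attackers can put under the loss is therefore $e^{-\Theta(\Gamma)}F(\theta_0)$. Our second result gives the constant and the whole loss curve.

**Theorem 2.** *Consider a sequence of systems satisfying Assumptions 1 and 2 with $m\to\infty$, $\rho\to0$, $A\to A_*\in(0,\infty)$ and $B\to B_*\in[0,\infty)$. With $1/0=\infty$, define*

$$
\phi(\tau)=\min\Big\{\frac\tau{A_*},\frac1{B_*}\Big\},\qquad \psi(\tau)=\Big(1-\int_0^\tau\phi\Big)_+,\qquad \Psi(\tau)=2\int_0^\tau\psi .
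$$

*(i) For every fixed $\tau$ and every sequence of $q$-policies, with probability $1-o(1)$,*
$$F(\theta_t)\le e^{-\Psi(ht)+o(1)}F(\theta_0)\quad\text{uniformly for }t\le\tau/h.$$

*(ii) There is a sequence of $q$-policies under which, with probability $1-o(1)$,*
$$F(\theta_t)\ge e^{-\Psi(ht)-o(1)}F(\theta_0)\quad\text{uniformly for }t\ge0.$$

A single attack is thus asymptotically optimal for all horizons $H=O(1/h)$. Integration gives

$$
\Psi(\infty)=\begin{cases}\dfrac43\sqrt{2A_*},&A_*\ge2B_*^2,\\[2mm] B_*+\dfrac{A_*}{B_*}-\dfrac{A_*^2}{12B_*^3},&A_*<2B_*^2.\end{cases}
$$

This formula has two consequences.

- **The value of secrecy.** For $B_*>0$, attackers who are given $X$ attain the optimal exponent $B_*$ (Remark 1). This tends to zero with $B_*$. With hidden root data, the exponent never falls below $\frac43\sqrt{2A_*}$.
- **The cost of a common action.** For fixed $M$ and $B_*=0$, passing from $q=M$ to $q=1$ multiplies the exponent by exactly $\sqrt M$. If 100 unrestricted attackers can at best hold the loss at half its initial value, then identical attackers cannot prevent it from falling to about $2^{-10}$ of that value.

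The attacks above read precise information from the global model. Our last result needs only one bit per attacker and drops Assumptions 1 and 2.

**Theorem 3.** *Let $X$ be standard Gaussian, $\rho\le1$ and $\eta\le m/d$. Allow arbitrary root labels, and let $y_0$ be the initial vector of root residuals. Suppose that each benign worker has at most $D\ge1$ samples, whose features are independent of $X$, and always sends a vector in the span of those features. Suppose that each attacker learns whether its trust score was positive. Put*
$$S=\sqrt D+2\sqrt m+\sqrt{2\log(K+d)}.$$
*For each $\delta\in(0,1)$ there is a constant $C_\delta$ with the following property. If*
$$d\ge C_\delta S^2/\rho\qquad\text{and}\qquad q\ge C_\delta hS^3/(\rho\sqrt m),$$
*then an attack using these bits and at most $q$ distinct vectors per epoch ensures, with probability at least $1-Ce^{-cm}$,*
$$\sum_{t\ge0}\|\theta_{t+1}-\theta_t\|\le\delta\|y_0\|/S.$$

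The span condition covers minibatches, multiple local SGD steps, and arbitrary local distributions and labels. With noiseless root labels, $\|y_0\|\le S\|\theta_0\|$ with high probability, so the loss stays above $(1-\delta)^2F(\theta_0)$. When $D+\log(K+d)=O(m)$, the two conditions say that $A$ and $B$ are small constants. This is the same threshold as in Theorem 1.

## 3 Conclusion

In our model, hiding the root data guarantees a definite amount of training, which depends on how many distinct updates the attackers submit. The matching bounds require isotropic features, exact benign gradients and full participation. We have no lower bound for the workers of Theorem 3, and we make no claim about neural networks.

# Appendix

## A Broader Impact

Our attacks concern an idealized model, but they bear on how defenses are evaluated. Testing only identical malicious updates can overstate the protection offered by a hidden reference dataset. Reusing that dataset also exposes it gradually through the aggregation weights.

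## B Algorithms

Choose coordinates so that $\hat\theta_0=e_1$. Set

$$
r_t=\|\theta_t\|,\qquad y_t=X\theta_t,\qquad \omega_t=\|y_t\|/r_t,\qquad w_t=X^\top\hat y_t,
$$
$$
\lambda=h/\sqrt m,\qquad \lambda_t=\eta\|w_t\|/m,\qquad W_t=(\lambda_t/\lambda)w_t,\qquad \Omega_t=\langle\hat\theta_t,W_t\rangle=(\lambda_t/\lambda)\omega_t .
$$

The ratio $\omega_t$ controls the speed of training. A benign epoch multiplies $\theta_t$ by $1-\lambda_t\omega_t$ and leaves $\omega_t$ unchanged. The attackers drive $\omega_t$ to zero by helping the server fit its root data.

Let $J_N=\{2,\dots,N+1\}$, and let $Z_N$ consist of the corresponding columns of $X$. We identify $\mathbb R^N$ with the vectors supported on $J_N$. Lemma 5 shows how the attackers obtain the inner products with $W_t$ used below.

**Algorithm 1: Root Gradient Learning** (input $N$ and a tolerance)

1. For one epoch, all attackers send $\hat\theta_t$.
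2. For $\lceil N/q\rceil$ epochs, send $\hat\theta_t+\xi e_j$ for up to $q$ new indices $j\in J_N$ per epoch. The number $\xi>0$ is chosen in Lemma 6.
3. Return $\tilde w$, where $\tilde w_j$ is the value of $W_{t,j}$ in the epoch in which $j$ was probed.

**Algorithm 2: Freezing** (input $N$). Repeat the following cycle.

1. Run Algorithm 1 with a small constant tolerance and set $u=\tilde w/\|\tilde w\|$.
2. All attackers send $u$. Stop after the first epoch in which $\Omega_t$ is at most half its value at the start of this step.

**Algorithm 3: Learning while Attacking** (input $N_0,t_1,N_1$)

Put $R=m/\rho$, $L=\lceil R^{1/4}/q\rceil$ and $\zeta=R^{-1/8}$.

1. Run Algorithm 1 with $N=N_0$ and tolerance $1/R$.
2. Until time $t_1$, work in batches of $L$ epochs. Each epoch has $q$ slots, and each slot is filled by at least one attacker.
   - At the first epoch $t'$ of the batch, set $u=\tilde w/\|\tilde w\|$.
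   - The first slot of the batch carries $u$. Every other slot carries $u+\zeta e_j$ for the next unused index $j$, or $u$ if no index remains.
   - At the end of the batch, append $\tilde w_j=(\langle u+\zeta e_j,W_t\rangle-\langle u,W_{t'}\rangle)/\zeta$ for each new $j$, where $t$ is the epoch in which $j$ was probed.
3. Run Algorithm 2 with $N=N_1$.

## C Discussion on Attacks against Hidden Reference Data

Cao et al. [3] prove an error bound for FLTrust through uniform closeness of the root gradient to the true gradient. That closeness fails when $m\ll d$. Their adaptive attack assumes knowledge of the server's update. The idea of attacking by overfitting the root data is due to [7], where it is used when those data are known or well approximated. More recent experiments study non-colluding attacks and the effect of biased root data [8]. Raynal and Troncoso [10] describe a general conflict between filtering updates with local knowledge and benefiting from collaboration. We know of no earlier matching bounds on how quickly attackers can overcome the secrecy of the root data.

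Several of our tools have earlier sources. Overfitting a reused holdout set is the subject of adaptive data analysis [5], and the sign vector in Theorem 3 follows the attacks given there and by Blum and Hardt [1]. Reading acceptance feedback from redundant parameters appears in 3DFed [6]. Lemma 4 adapts the rotation argument used in matrix query lower bounds [2, 11, 12]; see [9] for vector-matrix-vector queries. Here the argument must also reveal $XX^\top$, because FLTrust's normalization depends on every column of $X$.

## D Proof of Theorem 1

### D.1 Preliminaries

We use the following result [4, Theorem II.13]. For an $m\times N$ standard Gaussian matrix, with probability at least $1-2e^{-s^2/2}$, all $\min\{m,N\}$ singular values lie in

$$
\sqrt{\max\{m,N\}}\pm\big(\sqrt{\min\{m,N\}}+s\big).\tag{2}
$$

**Lemma 1.** *Let $G_N$ denote the first $N$ columns of a standard Gaussian matrix with $m$ rows. With probability at least $1-16e^{-m/2}$, for all $N$ and all unit $v\in\mathbb R^m$,*
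$$\big|\|G_N^\top v\|-\sqrt N\big|\le2\sqrt m+N^{1/4}.$$

*Proof.* Apply (2) with $s=\sqrt m+N^{1/4}$ and use $\sum_{N\ge1}e^{-\sqrt N/2}\le8$. For $N<m$ the lower bound is trivial. ∎

Let $\mathcal G$ be the event that Lemma 1 holds for $X$ and for $Z_{d-1}$, and that $|\omega_0-\sqrt m|\le\sqrt m/10$. It has probability at least $1-Ce^{-cm}$.

Fix a large absolute constant $C_1\ge10^6$ such that, on $\mathcal G$, the singular values of $Z_N$ lie in $(1\pm0.01)\sqrt N$ whenever $N\ge C_1m$. Take $c_0\le1/(4C_1)$. The singular values of $X$ then lie in $(1\pm0.01)\sqrt d$, and

$$
\lambda_t\in(1\pm0.01)\lambda,\qquad \lambda\sqrt d\le c_0,\qquad \lambda_t\omega_t\le\lambda_t\|X\|\le2c_0 .
$$

A step has length at most $\eta\|g_0\|=\lambda_t\|y_t\|$, so $y_t$ never vanishes. Except in Lemma 4, we work on $\mathcal G$ throughout Appendices D and E.

**Lemma 2.** *Let $v_0,\dots,v_T\in\mathbb R^m$, let $Z\in\mathbb R^{m\times N}$, and let $t,t(1),\dots,t(N)\in\{0,\dots,T\}$. Then*
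$$\big\|(\langle Ze_j,v_{t(j)}\rangle)_j-Z^\top v_t\big\|\le\|Z\|\sum_{i<T}\|v_{i+1}-v_i\|.$$

*Proof.* By telescoping, the difference equals $\sum_i\Pi_iZ^\top(v_{i+1}-v_i)$, where each $\Pi_i$ is diagonal with entries in $\{0,\pm1\}$. ∎

We next describe one epoch. Up to a common factor, a unit update $a$ has score $\langle a,w_t\rangle_+=\langle Xa,\hat y_t\rangle_+$. In particular, benign workers have score $\omega_t$.

Let $a_i$ be the normalized attack vectors and $s_i$ their scores. Put $\bar s=\frac1M\sum_i s_i$ and $\bar a=\sum_i s_ia_i/\sum_i s_i$, with $\bar a=0$ if $\bar s=0$. The attackers' share of the total weight is $p=\rho\bar s/(\omega_t+\rho\bar s)$, and (1) becomes

$$
\theta_{t+1}=\theta_t-\lambda_t\|y_t\|\big((1-p)\hat\theta_t+p\bar a\big).\tag{3}
$$

With $\gamma=\lambda_tp/(1-\lambda_t\omega_t(1-p))$, it follows that

$$
\theta_{t+1}\propto\theta_t-\gamma\|y_t\|\bar a,\qquad y_{t+1}\propto\hat y_t-\gamma X\bar a,\qquad \frac{\omega_{t+1}}{\omega_t}=\frac{\|\hat y_t-\gamma X\bar a\|}{\|\hat\theta_t-\gamma\omega_t\bar a\|},\tag{4}
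$$

where the proportionality factors are positive.

**Lemma 3.** *If $\|Xa_i\|\le\sigma$ for all $i$, then $p\le\rho\sigma/(\omega_t+\rho\sigma)$ and*

$$
1-\lambda_t\omega_t\le\frac{r_{t+1}}{r_t}\le1-\lambda_t\omega_t(1-2p),\qquad |\omega_{t+1}-\omega_t|\le\frac{\lambda_t\rho\sigma(\sigma+\omega_t)}{1-\lambda_t\omega_t}.
$$

*Proof.* The bound on $p$ follows from $\bar s\le\sigma$. The bounds on $r_{t+1}$ follow from (3) and the triangle inequality. By (4),

$$
\Big|\frac{\omega_{t+1}}{\omega_t}-1\Big|\le\frac{\gamma(\sigma+\omega_t)}{1-\gamma\omega_t}=\frac{\lambda_tp(\sigma+\omega_t)}{1-\lambda_t\omega_t}.
$$

Now use $p\,\omega_t\le\rho\sigma$. ∎

### D.2 Information available to the attackers

Fix a $q$-policy. Set $v_1=\hat\theta_0$ and apply Gram–Schmidt to the attack vectors in the order they are sent. Pad the sequence by a fixed measurable rule, so that exactly
$$n_t=\min\{q(t+1)+1,\ d\}$$
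orthonormal vectors are defined once the action of epoch $t$ is chosen. By (1), their span contains $\theta_0,\dots,\theta_{t+1}$ and all attack vectors sent so far. Let $V=[v_1,\dots,v_d]$.

**Lemma 4.** *The matrix $XV$ is standard Gaussian. This remains true if the server publishes all trust scores.*

*Proof.* Condition on the private randomness of the policy. We have

$$
\langle a,g_0\rangle=\frac{\langle Xa,X\theta_t\rangle}m,\qquad \|g_0\|^2=\frac{(X\theta_t)^\top XX^\top(X\theta_t)}{m^2}.
$$

By induction, the scores in epoch $t$ and the model $\theta_{t+1}$ are functions of $XX^\top$ and $Xv_1,\dots,Xv_{n_t}$. Hence each $v_{i+1}$ is a function of $(XX^\top,Xv_1,\dots,Xv_i)$.

Define orthogonal matrices by $V_0=I$ and $V_{i+1}=V_i\operatorname{diag}(I_i,O_i)$, where $O_i$ is chosen measurably to make column $i+1$ equal to $v_{i+1}$. Suppose that $XV_i=[P,Q]$ is standard Gaussian, where $P$ has $i$ columns. Since $XX^\top=PP^\top+QQ^\top$, the matrix $O_i$ is a function of $(P,QQ^\top)$.

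Given $(P,QQ^\top)$, the law of $Q$ is invariant under right multiplication by orthogonal matrices. Therefore $XV_{i+1}=[P,QO_i]$ has the same law as $[P,Q]$. The claim follows by induction, since $V_d=V$. ∎

### D.3 Learning the root gradient

**Lemma 5.** *If $\theta_t$ and the distinct attack vectors are linearly independent, then $\theta_{t+1}$ reveals $\Omega_t$ and $\langle a,W_t\rangle_+$ for every attack vector $a$.*

*Proof.* Expand $\theta_t-\theta_{t+1}$ in terms of $\hat\theta_t$ and the normalized attack vectors. The coefficients sum to $\lambda_t\|y_t\|=\lambda r_t\Omega_t$, which gives $\Omega_t$. After dividing each coefficient by the known number of senders, the ratio of the coefficient of $\hat a$ to that of $\hat\theta_t$ is $\langle\hat a,W_t\rangle_+/\Omega_t$. ∎

Under Algorithms 1–3, each epoch multiplies the first coordinate of the model by a positive number. Since $u$ and the probed $e_j$ have first coordinate zero, the independence condition holds in every epoch except step 1 of Algorithm 1.

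**Lemma 6.** *For any tolerance $\varepsilon>0$, the attackers can choose $\xi$ in Algorithm 1 so that $\omega_t$ stays within a factor $1\pm\varepsilon$ of its starting value, and $\tilde w$ is within distance $\varepsilon$ of the final value of $W_t$ restricted to $J_N$.*

*Proof.* The first epoch only rescales the model. Its step length is $\lambda r_t\Omega_t$, which reveals the starting value $\omega$ to within 2%.

Each later epoch changes $\hat\theta_t$ by $O(\xi)$. Both $\omega_t$ and $W_t$ are functions of $\hat\theta_t$. Within distance $\omega/(4\sqrt d)$ of the starting direction, these functions are Lipschitz with constants bounded in terms of $d$ and $\omega$ alone. The attackers can therefore choose $\xi$ so that the total drift of both is as small as required and $\omega_t+\xi w_{t,j}>0$ for every probe. Lemma 5 then gives $\Omega_t$ and $\Omega_t+\xi W_{t,j}$, and hence $W_{t,j}$. ∎

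### D.4 Freezing the model

**Lemma 7.** *Let $C_1m\le N\le d-1$. Start Algorithm 2 at a time $s$ at which $\omega_s\le2\sqrt m$ and the first coordinate of $\theta_s$ is nonzero. Then for all $t\ge s$,*

$$
\log\frac{r_s}{r_t}\le C\Big(\frac{\lambda\omega_sN}q+\frac{\omega_s}{\sqrt N}+\frac{\omega_s^2}{\rho N}\Big).
$$

*Proof.* Consider a cycle that begins with $\omega_t\le2\sqrt m$. Let $\hat\theta,\hat y,\omega$ be the values at the start of its second step, so that $\omega\le0.01\sqrt N$. Up to the tolerance, $u$ is the normalization of $Z_N^\top\hat y$. The singular value bounds give

$$
Xu=\sqrt N(\hat y+\Delta),\qquad\|\Delta\|\le0.04 .
$$

By (4), during the second step,

$$
\theta_t\propto\hat\theta-\alpha_t\frac\omega{\sqrt N}u,\qquad y_t\propto Y_t:=(1-\alpha_t)\hat y-\alpha_t\Delta,\qquad \alpha_{t+1}=\alpha_t+\gamma\sqrt N\|Y_t\|,
$$

where $\alpha_t$ starts at zero. While $\alpha_t\le2/3$, both $\|Y_t\|$ and $\omega_t/\omega$ are within $0.04$ of $1-\alpha_t$, and the score of $u$ is at least $\sqrt N/2$. Consequently,

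$$
c\lambda\sqrt N\min\{1,\rho\sqrt N/\omega\}\le\alpha_{t+1}-\alpha_t\le2\lambda\sqrt N\le0.01 .
$$

Since $\Omega_t\in(1\pm0.01)\omega_t$, the stopping test fails for $\alpha_t<0.44$ and succeeds for $0.56\le\alpha_t\le2/3$. The step therefore ends with $\alpha_t\in[0.44,0.58]$.

It follows that a full cycle multiplies $\omega_t$ by at most $2/3$, and that $\omega_t$ never exceeds twice its starting value within the cycle. The cycle lasts at most

$$
C\Big(\frac Nq+\frac1{\lambda\sqrt N}+\frac\omega{\lambda\rho N}\Big)
$$

epochs, where rounding is absorbed because $\lambda\sqrt N\le1$. By Lemma 3, $\log(r_t/r_{t+1})\le2\lambda\omega_t$. Summing the geometric series over cycles proves the lemma. ∎

### D.5 Matching the two bounds

*Proof of Theorem 1(i).* Let $c_1$ be a small constant and take $C\ge1/c_1$. Put $T=\lceil c_1\Gamma/h\rceil$ and $N=\min\{qT+1,d\}$. Then $1\le hT\le2c_1\Gamma$ and $N\le2qT$. There are three possibilities.

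- If $\Gamma=hm/q$, then $N\le4c_1m\le m/100$.
- If $\Gamma=\sqrt A$, then $hT\rho N\le2m(hT)^2/A\le8c_1^2m$.
- If $\Gamma=B$, then $hT\rho N\le hT\rho d\le2c_1m$.

Thus either $N\le m/100$ or $hT\rho N\le2c_1m$.

Let $\sigma$ be the norm of $X[v_1,\dots,v_N]$. It bounds $\omega_t$ and all $\|Xa_i\|$ for $t<T$. By Lemma 4, we may apply (2) to this matrix with $s=\sqrt m/10$. We claim that, on the resulting event,

$$
\omega_t\ge0.8\sqrt m\quad(t<T),\qquad\rho\sigma\le0.6\sqrt m.\tag{5}
$$

If $N\le m/100$, all singular values lie in $(1\pm0.2)\sqrt m$, and (5) follows from $\rho\le1/2$.

Otherwise $\sigma\le\sqrt N+1.1\sqrt m\le12\sqrt N$. Lemma 3 gives
$$|\omega_t-\omega_0|\le C\lambda T\rho N\le2Cc_1\sqrt m\le0.1\sqrt m.$$
Since $hT\ge1$, we also have $\rho^2N\le2c_1m$. Hence $\rho\sigma\le(\sqrt{2c_1}+0.55)\sqrt m$, which proves (5).

By (5), $p\le3/7$. Lemma 3 now gives $r_{t+1}/r_t\le1-0.99\cdot0.8\,h/7\le1-h/10$ for all $t<T$. ∎

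*Proof of Theorem 1(ii).* Let $N$ be the integer in $[C_1m,d-1]$ closest to $m/(\rho\sqrt A)$. Then

$$
\frac{hN}q\le C\max\Big\{\frac{hm}q,\sqrt A\Big\},\qquad\frac m{\rho N}\le C\max\{\sqrt A,B\}.
$$

In particular, $\sqrt{m/N}\le C\sqrt\Gamma$. Apply Lemma 7 at time zero. ∎

## E Proof of Theorem 2

Put $R=m/\rho$ and $z_t=\omega_t/\sqrt m$. In the stated limit,

$$
m/R\to0,\qquad m/d=\rho B\to0,\qquad h\le\sqrt{m/d}\to0,\qquad q=hR/A,\qquad d=R/B.
$$

On $\mathcal G$, we have $\lambda_t/\lambda\to1$ uniformly in $t$. We also restrict to the event $|z_0-1|\le m^{-1/4}$, whose probability tends to one. All error terms below are uniform over the indicated epochs.

### E.1 Progress under an arbitrary attack

Let $\sigma_t$ be the norm of $X[v_1,\dots,v_{n_t}]$. By Lemmas 1 and 4, with probability $1-o(1)$,

$$
\sigma_t^2/R\le\phi(ht)+o(1)\qquad(t\le\tau/h).
$$

While $z_t\le2+\int_0^\tau\phi$, we have $\omega_t=o(\sqrt R)$ and $\lambda_t\omega_t=o(1)$. Since $\lambda\rho/\sqrt m=h/R$, Lemma 3 gives

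$$
|z_{t+1}-z_t|\le h\big(\phi(ht)+o(1)\big).
$$

Summing yields $|z_t-1|\le\int_0^{ht}\phi+o(1)$. The assumed upper bound on $z_t$ therefore persists. As $z_t\ge0$, we also obtain $z_t\ge\psi(ht)-o(1)$.

Finally, $p\,\omega_t\le\rho\sigma_t=o(\sqrt m)$. Lemma 3 gives $r_{t+1}/r_t\le1-h(\psi(ht)-o(1))$. Summing logarithms proves part (i). ∎

### E.2 An attack that attains the bound

Fix $\kappa\in(0,1)$ and define $\tau_1$ by $\psi(\tau_1)=\kappa/2$. Choose $\tau_0\in(0,\tau_1)$ with $\tau_0B_*<A_*$ and $\int_0^{\tau_0}\phi\le\kappa/4$. Run Algorithm 3 with

$$
N_0=\lceil R\tau_0/A_*\rceil,\qquad t_1=\lfloor\tau_1/h\rfloor,\qquad N_1=\lfloor R/(1+2B_*)\rfloor .
$$

Its first stage ends at a time $t_0$ with $ht_0=\tau_0+o(1)$. By Lemma 6, $z_t=1+o(1)$ until then.

For $t_0\le t\le t_1$, let $N$ be the number of coordinates of the estimate $\tilde w$ in use. A batch adds $Lq-1$ coordinates until none remain. Since $Lq\to\infty$ and $Lh\to0$,

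$$
N/R=\phi(ht)+o(1).\tag{6}
$$

Thus $N$ has order $R$, and the singular values of $Z_N$ are $(1+o(1))\sqrt N$.

Let $\nu_t=\sum_{t_0\le i<t}\|\hat y_{i+1}-\hat y_i\|$. Let $T$ be the first time $t\ge t_0$ at which $z_t\notin[\kappa/4,2]$, or $\nu_t>1/10$, or $t=t_1$. In Steps 1–3 we take $t_0\le t<T$, and implied constants may depend on $\kappa,\tau_0,A_*,B_*$.

**Step 1: each measurement is accurate.** Every attack vector is supported on some $J_n$ with $n=O(R)$. Hence $\|Xa_i\|=O(\sqrt R)$ and $\gamma=O(h/\sqrt R)$. By (4), $\|\hat y_{t+1}-\hat y_t\|=O(h)$. For two epochs $t',t$ in the same batch,

$$
\|\hat y_t-\hat y_{t'}\|=O((L-1)h)=O(R^{1/4}h/q)=O(R^{-3/4}).
$$

The quantity $\langle u,W_t\rangle=\langle Xu,\hat y_t\rangle\|X^\top\hat y_t\|/\sqrt d$ is $O(\sqrt R)$-Lipschitz in $\hat y_t$. If all scores in a batch are positive, Lemma 5 therefore yields

$$
\tilde w_j=W_{t(j),j}+O(R^{-1/4}/\zeta)=W_{t(j),j}+O(R^{-1/8}),\tag{7}
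$$

where $t(j)$ is the epoch in which $j$ was probed. The coordinates from the first stage satisfy (7) with $t(j)=t_0$.

**Step 2: old measurements remain accurate.** Suppose inductively that all earlier attack scores were positive. By (7), Lemma 2 and $\lambda_i/\lambda\to1$,

$$
\|\tilde w-Z_N^\top\hat y_t\|\le\sqrt N(\nu_t+o(1)).
$$

We also have $\|Z_NZ_N^\top-NI\|=o(N)$ and $\|Xa_i-Xu\|=O(\zeta\sqrt R)$. Since $\nu_t\le1/10$, these estimates give

$$
Xa_i=\sqrt N(\hat y_t+\Delta_i),\qquad\|\Delta_i\|\le3\nu_t+o(1).\tag{8}
$$

The current scores are therefore positive, which continues the induction. By convexity, (8) also holds for $\bar a$, with an error $\bar\Delta$.

By (4), $y_{t+1}$ is proportional to $(1-\gamma\sqrt N)\hat y_t-\gamma\sqrt N\bar\Delta$. As $\gamma\sqrt N=O(h)$,

$$
\nu_{t+1}\le\nu_t+O(h)(\nu_t+o(1)).
$$

There are $O(1/h)$ epochs and $\nu_{t_0}=0$. Iterating gives $\nu_T=o(1)$.

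**Step 3: training slows at the optimal rate.** The errors in (8) are now $o(1)$. Hence $\bar s=(1+o(1))\sqrt N$ and $\rho\bar s=o(\omega_t)$, so that
$$\gamma=(1+o(1))\lambda\rho\sqrt N/\omega_t.$$
Since $\omega_t=o(\sqrt N)$, equation (4) gives $\omega_{t+1}/\omega_t=1-(1+o(1))\gamma\sqrt N$. Together with (6), this yields

$$
z_{t+1}=z_t-h\big(\phi(ht)+o(1)\big).
$$

Summing, and using the choice of $\tau_0$, we obtain for all $t\le T$,

$$
\psi(ht)-o(1)\le z_t\le\psi(ht)+\kappa/4+o(1).\tag{9}
$$

For large $m$, neither $z_T\notin[\kappa/4,2]$ nor $\nu_T>1/10$ can hold. Therefore $T=t_1$ and $z_{t_1}\le\kappa$.

**Step 4: the remaining progress is small.** By Lemma 3 and (9),

$$
\log(r_0/r_t)\le\int_0^{ht}\psi+O(\kappa)+o(1)\qquad(t\le t_1).
$$

By Lemma 7, the further decrease of $\log r_t$ after time $t_1$ is at most

$$
C\big(\kappa hN_1/q+\kappa\sqrt{m/N_1}+\kappa^2R/N_1\big)=O(\kappa).
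$$

The constants in these two $O(\kappa)$ terms depend only on $A_*$ and $B_*$. Letting $\kappa\to0$ sufficiently slowly along the sequence proves part (ii). ∎

**Remark 1.** If $B_*>0$ and the attackers are given $X$, Theorem 2 holds with $\phi\equiv1/B_*$, which gives $\Psi(\infty)=B_*$. For part (i), use $\sigma_t=\|X\|$. For part (ii), send $\hat w_t$ from the first epoch until $t_1$. Then $X\hat w_t=\sqrt d(\hat y_t+o(1))$, so Steps 3 and 4 apply with $N=d$ and $\tau_0=0$.

## F Proof of Theorem 3

Now $y_t$ denotes $X\theta_t$ minus the root labels. We still have $g_0=X^\top y_t/m$, and we keep the definitions of $w_t$, $\lambda_t$ and $\lambda$. If $y_t=0$, the model stops moving.

**Parameters.** Let $\varepsilon\le\delta/800$ be smaller than a suitable absolute constant. Put

$$
N=\lceil S^2/(\rho\varepsilon^4)\rceil,\qquad L=\lfloor\varepsilon/(\lambda S)\rfloor .
$$

For large enough $C_\delta$, the hypotheses and $\lambda\sqrt d\le1$ give

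$$
1000m\le N\le\varepsilon^2d,\qquad\lambda\sqrt N\le\varepsilon,\qquad L\ge\varepsilon/(2\lambda S),\qquad qL\ge N.
$$

**A good event.** Let $Z$ consist of the first $N$ columns of $X$. With probability at least $1-Ce^{-cm}$, the following hold.

(a) $\lambda/2\le\lambda_t\le2\lambda$ for all $t$, and $\|Z\|\le2\sqrt N$.

(b) $\|Xa\|\le S$ whenever $a$ is a coordinate vector or a unit vector in the feature span of a benign worker.

(c) $\|Z^\top v\|_1\ge N/2$ for every unit vector $v$.

Property (a) follows from (2). Property (b) follows from (2) with $s=\sqrt m+\sqrt{2\log(K+d)}$ and a union bound.

For (c), fix a unit vector $v$. Then $\|Z^\top v\|_1$ is a $\sqrt N$-Lipschitz function of a standard Gaussian vector and has mean $N\sqrt{2/\pi}$. By Gaussian concentration, it is below $0.7N$ with probability at most $e^{-N/250}$. Take a union bound over a $0.1$-net of size at most $21^m$. By (a), passing from the net to the sphere costs at most $0.2N$.

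**The attack.** Repeat the following cycle of $2L$ epochs. During the first $L$ epochs, send coordinate vectors so that each of $e_1,\dots,e_N$ is used. Choose one epoch $t(j)$ in which $e_j$ was sent. Set $u_j=1/\sqrt N$ if its score was positive, and $u_j=-1/\sqrt N$ otherwise. During the last $L$ epochs, all attackers send $u$.

**Analysis of a cycle.** Scale so that the residual $\bar y$ at the start of the cycle has norm one. While $\|y_t\|\le2$, properties (a) and (b) show that benign updates and probes change $y_t$ by at most $4\lambda S$ per epoch. The residual thus travels a distance at most $4\varepsilon$ during the first $L$ epochs.

Put $v_j=\langle Xe_j,y_{t(j)}\rangle$. Lemma 2 gives $\|v-Z^\top\bar y\|\le8\varepsilon\sqrt N$. Since $\langle u,v\rangle=\|v\|_1/\sqrt N$, property (c) yields

$$
\langle Xu,\bar y\rangle\ge(1/2-16\varepsilon)\sqrt N\ge0.4\sqrt N .
$$

Let $f=Xu/\|Xu\|$ and $\beta=\langle f,\bar y\rangle$. Then $\beta\ge0.2$ and $0.4\sqrt N\le\|Xu\|\le2\sqrt N$.

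As long as the residual norms stay at most 2, we can write

$$
y_t=\bar y-\alpha_tf+E_t,\qquad\|E_t\|\le8\varepsilon,
$$

where $\alpha_t$ collects the contributions of $u$. The sequence $\alpha_t$ starts at zero and is nondecreasing, with increments at most $8\lambda\sqrt N\le8\varepsilon$. It increases only when $u$ has a positive score, which requires $\alpha_t<\beta+8\varepsilon$. Hence $\alpha_t\le\beta+16\varepsilon\le3\beta/2$. This gives $\|y_t\|\le1+8\varepsilon$, so the bound $\|y_t\|\le2$ holds throughout the cycle.

While $\alpha_t\le\beta/2$ in the second half of the cycle, we have $\langle f,y_t\rangle\ge0.05$. The score of $u$ is then at least $0.01\sqrt N$, and every benign score is at most $S$. Therefore

$$
\alpha_{t+1}-\alpha_t\ge c\lambda\sqrt N\min\{1,\rho\sqrt N/S\}\ge c\lambda S/\varepsilon^2 .
$$

Over $L$ epochs, such increments would total at least $c/(2\varepsilon)>1$. So the cycle ends with $\alpha_t\in[\beta/2,3\beta/2]$, and

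$$
\|y_t\|\le\sqrt{1-3\beta^2/4}+8\varepsilon\le0.99 .
$$

During the cycle, the model travels a distance at most $2L\cdot4\lambda\le8\varepsilon/S$. Undoing the scaling and summing over cycles bounds the total distance by $800\varepsilon\|y_0\|/S\le\delta\|y_0\|/S$. ∎

**Remark 2.** The feedback bits are available from the global model if it has $q$ extra coordinates whose features are identically zero. Each probe in an epoch adds a component on its own extra coordinate, and that coordinate moves exactly when the probe has a positive score. This preserves both the sign of the score and property (b), so the proof is unchanged.
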